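# Pricing a Pool with More Features than Customers: Minimax Regret under Censored Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller marks down a common price along a fixed ladder for a pool of $n$ customers, who visit at Poisson times and leave when they buy. Valuations are linear in $d$ features plus noise, and only buyers reveal their features. We determine how the cost of learning depends on both $n$ and $d$.

We assume that the visit rate and the feature and noise distributions are known, that the features are isotropic and sub-Gaussian, that the noise density is positive and smooth, and that the parameter has bounded Euclidean norm. No sparsity is assumed. We construct a markdown policy with regret

$$O\Big(\min\Big\{n,\ n^{1/3}+\sqrt{d\log(e+n^2/d)}\Big\}\Big).$$

A lower bound of the same order holds when the features contain an intercept and have concentrated norm, the parameter ball is large enough, and the noise satisfies a condition that Gaussian noise meets on every ladder. In these markets, sublinear regret is possible exactly when $d=o(n^2)$, although the parameter cannot be estimated consistently once $d\ge 2n$.

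The main tool is an estimator that uses $m$ sales at one price to recover demand at the other prices with error $O(m^{-1/2}+\sqrt d/m)$. It applies to every known isotropic sub-Gaussian feature distribution, including discrete and dependent ones. We do not claim that it runs in polynomial time.

**Keywords:** Dynamic pricing · Pool markets · Markdown pricing · Minimax regret · Functional estimation

## 1 Introduction

In a pool market, the same customers return until they buy [7]. A seller who only lowers prices must decide when to leave a high price before seeing any demand at the lower ones. The recent paper [1] shows that buyers' features can supply the missing information. For a fixed number of features, it estimates the valuation parameter by censored maximum likelihood and obtains $O(\sqrt n)$ regret. It also proves an $\Omega(n^{1/3})$ lower bound in a two-price submodel.

This leaves open the correct order of regret and its dependence on the number of features. The second question is especially pressing in a pool. Each customer reveals her features at most once, and the first markdown may be due after a small fraction of the pool has bought. Estimating a dense parameter in $\mathbb R^d$ takes order $d$ observations, which the seller may never collect.

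The seller, however, posts one price to everybody. She needs the distribution of valuations, and has no need to know which customer holds which valuation. We show that smooth averages of this distribution can be learned from order $\sqrt d$ buyers.

We make four contributions, all for a fixed ladder, a known visit rate, and known feature and noise distributions. First, for isotropic sub-Gaussian features and a smooth positive noise density, we extrapolate demand from $m$ sales with error $O(m^{-1/2}+\sqrt d/m)$, uniformly over a bounded parameter ball (Theorem 1). For Gaussian features, demand depends on the slope vector only through its norm. For general features no such reduction is available, and we develop a different method.

Second, under the same assumptions, we give a markdown policy with regret $O(\mathcal R(n,d))$, where

$$\mathcal R(n,d)=\min\big\{n,\ n^{1/3}+\sqrt{d\Lambda}\big\},\qquad \Lambda=\log(e+n^2/d)\tag{1}$$

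(Theorem 2). Regret is thus $O(n^{1/3})$ with up to $n^{2/3}/\log n$ features, and $O(\sqrt n)$ with up to $n/\log n$ features.

Third, we show that (1) is optimal, including its logarithm (Theorem 3). The lower bound holds separately for each such feature distribution that has an intercept and a concentrated norm. It requires a large enough parameter ball and a noise condition satisfied by Gaussian noise.

Fourth, we show that a tail condition on the features cannot be dropped. With one categorical feature having $d\ge n^{1+\epsilon}$ levels, two prices and Gaussian noise, worst-case regret over a large enough ball is linear (Proposition 3).

Section 2 reviews related work, and Section 3 states the model. Section 4 analyzes the benchmark. Section 5 presents the estimator and the policy, and Section 6 gives the regret bounds. Full proofs are in the appendices.

## 2 Related Literature

**Pool markets.** Cui, Jia and Lavastida [7] introduced the pool model and proved that markdown revenue is concave in the price durations. Without features, they obtain $\tilde O(k^{2/3}n^{2/3})$ regret on $k$ prices. Our model comes from [1], as do the survival reweighting of the pool and the quadratic loss from estimation error. Our $n^{1/3}$ lower bound adapts its boundary construction. The assumptions are not nested: [1] allows noise with bounded support and less smoothness, while we allow unbounded features and growing dimension.

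**Feature-based and markdown pricing.** High-dimensional pricing for a stream of arrivals typically relies on sparsity [4, 10]. There the price depends on the features, so the parameter itself matters. Learning under a monotonicity constraint is studied in [5, 11]. Our decision to leave a price is a stopping problem in the spirit of Anscombe [2]. As in [3], we demand less confidence when more data have been collected.

**Functional estimation.** In Gaussian linear regression, signal strength can be estimated from order $\sqrt d$ observations [8, 18]. Kong and Valiant [13] extend this to non-Gaussian linear models, and to logistic models with Gaussian features. Chen, Liu and Mukherjee [6] treat generalized linear models with $d$ proportional to the sample size. They cover Gaussian features, and also linear images of independent coordinates when the coefficients are delocalized. The Taylor-expansion method of Koltchinskii and Li [12] handles general smooth functionals, but needs $d$ to be at most of the order of the sample size. To our knowledge, Theorem 1 is the first result that reaches order $\sqrt d$ observations in a binary-response model for every sub-Gaussian design and every bounded parameter.

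**Techniques.** Estimating a polynomial approximation without bias, and the dual method of matching moments, go back at least to [15]. Newton iteration with smoothing at each step is due to Nash and Moser [16]. Mixture lower bounds in regression are developed in [9], and sharp moment bounds for Gaussian chaoses of fixed order in [14]. Our new ingredient is a tensor norm that survives contraction and gives dimension-free bounds on sub-Gaussian moment tensors. It lets us invert a nonlinear moment map by polynomials without a preliminary estimate of the parameter.

## 3 Market Model and Valuation Segments

### 3.1 Market and observations

The horizon is $[0,T]$ and the ladder is $p_1>\dots>p_k>0$, with $k\ge2$. Each of $n$ independent customers has features $X\sim F$ in $\mathbb R^d$ and valuation

$$V=X^\top\theta+\varepsilon,\qquad \theta\in\Theta=\{\theta:|\theta|\le B\},$$

where $\varepsilon\sim G$ is independent of $X$. She visits at the times of an independent Poisson process of rate $\lambda$. At her first visit with price at most $V$, she buys and leaves. Only $\theta$ is unknown.

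A sale reveals its time, its price and the buyer's features. A *markdown policy* produces a nonincreasing, left-continuous price path on the ladder. The price at time $t$ is a measurable function of a random seed and of the sales before $t$.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_q$ for the $L^q$ norm. A random vector $Y$ is *$\kappa$-sub-Gaussian* if $\|v^\top Y\|_q\le\kappa\sqrt q\,|v|$ for all $v$ and all $q\ge2$.

**Assumption 1 (Features).** *$\mathbb E XX^\top=I_d$, and $X$ is $\kappa$-sub-Gaussian for some $\kappa\ge1$.*

**Assumption 2 (Noise).** *$G$ has an everywhere positive density $g$. The function $g$ and each of its derivatives are bounded.*

Since $F$ is known, isotropy is a choice of coordinates, in which $|\theta|^2=\mathbb E(X^\top\theta)^2$. Gaussian and logistic noise satisfy Assumption 2. Constants $c,C>0$ may depend on $T,\lambda,G,\kappa,B$ and the ladder. They never depend on $n$, $d$ or $\theta$, or on $F$ except through $\kappa$.

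### 3.2 Schedules and segments

Let $\sigma_i(z)=1-G(p_i-z)$. Demand at $p_i$ is $A_i(\theta)=\mathbb E\sigma_i(X^\top\theta)$. With $A_0=0$, segment $i$ has mass $A_i-A_{i-1}$. Since $\mathbb P(|X^\top\theta|\le2B)\ge3/4$ and $g>0$, there is a constant $\pi_{\min}>0$ such that, for all $\theta\in\Theta$,

$$A(\theta)\in\mathcal A:=\{A\in[0,1]^k: A_i-A_{i-1}\ge\pi_{\min}\text{ for all }i\}.$$

A price path is described by its durations $\Delta\in\mathcal D=\{\Delta\in\mathbb R_+^k:\sum_i\Delta_i=T\}$.

## 4 Markdown Benchmark

With $p_{k+1}=0$, a fixed schedule has expected revenue per customer

$$r(\Delta,A)=\sum_{i=1}^k(A_i-A_{i-1})\sum_{j=i}^k(p_j-p_{j+1})\big(1-e^{-\lambda(\Delta_i+\dots+\Delta_j)}\big).\tag{2}$$

The following stability property is essentially that of [1].

**Lemma 1 (Stability).** *There is a constant $\mu>0$ such that $r(\cdot,A)$ is $\mu$-strongly concave on $\mathcal D$ for all $A\in\mathcal A$. Let $A\in\mathcal A$ and $A'\in[0,1]^k$. If $\Delta$ and $\Delta'$ maximize $r(\cdot,A)$ and $r(\cdot,A')$ over the same closed convex subset of $\mathcal D$, then $|\Delta-\Delta'|\le C|A-A'|$. Each of the two schedules loses at most $C|A-A'|^2$ under the other objective.*

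Let $\mathcal D_i$ be the set of schedules that use no price above $p_i$. Let $\Delta^i(A)$ and $v_i(A)$ be the maximizer and maximum of $r(\cdot,A)$ on $\mathcal D_i$. We define $\mathrm{Regret}_n(\Pi,\theta)$ as $nv_1(A(\theta))$ minus the expected revenue of the policy $\Pi$.

An adaptive schedule is correlated with the customers who face it. Removing one customer eliminates this correlation exactly.

**Proposition 1 (Revenue identity).** *Let $\Delta$ be the random schedule that $\Pi$ produces when it is run, unchanged, on a pool of $n-1$ customers. With $A=A(\theta)$,*

$$\mathrm{Regret}_n(\Pi,\theta)=n\,\mathbb E\big[v_1(A)-r(\Delta,A)\big].\tag{3}$$

*Moreover, the hindsight benchmark, which chooses a schedule after seeing the realized segment counts, has expected value between $nv_1(A)$ and $nv_1(A)+C$.*

All our regret bounds therefore hold against the hindsight benchmark as well. In the regret proofs, probabilities refer to the pool of $n-1$ customers.

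To decide whether to leave $p_i$, we use the derivative of revenue in the direction of that price. Define

$$\phi_i(\Delta,A)=\langle\nabla_\Delta r(\Delta,A),\,Te_i-\Delta\rangle,\qquad \gamma_i(A)=\phi_i(\Delta^{i+1}(A),A)\quad(i<k),$$

and set $\gamma_k=0$. We call $\gamma_i$ the *margin* of $p_i$, and write $\gamma_i^\pm$ for its positive and negative parts. By Lemma 1, the margins are bounded and $C_\gamma$-Lipschitz on $\mathcal A$ for a constant $C_\gamma$.

**Proposition 2 (Cost of testing and skipping).** *Fix $A\in\mathcal A$.*

*(i) For $i<k$ and $\Delta\in\mathcal D_i$, we have $r(\Delta,A)\le v_{i+1}+\gamma_i\Delta_i/T-\mu\Delta_i^2/2$.*

*(ii) Let $\tau_1,\dots,\tau_I\ge0$ have sum $\tau\le T$, and let*

$$\mathcal C=\{\Delta\in\mathcal D:\ \Delta_i=\tau_i\text{ for }i<I,\ \Delta_I\ge\tau_I\}.\tag{4}$$

*Then*

$$v_1-\max_{\mathcal C}r(\cdot,A)\le C\Big(\sum_{i<I}(\gamma_i^+)^2+\sum_{i\le I}\tau_i\gamma_i^-+\tau^2\Big).$$

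Appendix A proves these three statements.

## 5 Learning Demand from Censored Transactions

### 5.1 Extrapolation without a parameter estimate

Sales at $p_i$ give noisy observations of the moment vector

$$\Phi_i(\theta)=\mathbb E[X\sigma_i(X^\top\theta)].$$

This vector determines $\theta$. Its empirical version from $m$ buyers has error of order $\sqrt{d/m}$, which may be far larger than the vector itself. Smooth averages of $X^\top\theta$ can nevertheless be recovered.

**Theorem 1 (Demand extrapolation).** *Suppose Assumptions 1 and 2 hold. Fix $i\le k$, a number $\kappa'\ge1$, and a bounded function $h$ with bounded derivatives of every order. Let $H(\theta)=\mathbb Eh(X^\top\theta)$. There are constants $C$ and $\delta_0\in(0,1/2]$, which may also depend on $h$ and $\kappa'$, with the following property.*

*Let $0<\delta\le\delta_0$ and $\bar d\ge d$, let $u$ be an even integer with $2\le u\le2\log\bar d$, and let*

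$$m\ge u/\delta^2+\sqrt{\bar d u}/\delta.\tag{5}$$

*There is an estimator $\hat H$ such that, for every $\theta\in\Theta$ and all i.i.d. $\kappa'$-sub-Gaussian vectors $Y_1,\dots,Y_m$ with mean $y$,*

$$\|\hat H(Y_1,\dots,Y_m)-H(\theta)\|_u\le C\big(\delta+|y-\Phi_i(\theta)|\big).$$

Taking $h=\sigma_j$ gives demand at $p_j$. The last term will absorb the effect of depletion. The theorem also covers ordinary logistic and probit regression with a known design distribution. There one takes $Y=X\mathbf 1\{V\ge p_i\}$, $u=2$ and $\bar d=d+2$, and obtains root-mean-square error $O(m^{-1/2}+\sqrt d/m)$.

The proof approximates $H\circ\Phi_i^{-1}$ by a polynomial, built with Newton's method, and estimates that polynomial without bias. Each Newton step increases the degree and the size of the derivatives. Convergence is fast enough that the total increase is an arbitrarily small power of $1/\delta$. The linear and quadratic terms of the error then give the two terms in (5), and all higher terms are negligible. Appendices B and C contain the details.

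### 5.2 Sequential markdown policy

Set $\rho=\sqrt{\mathcal R(n,d)/n}$. If $\rho$ exceeds a small constant $\rho_0$, the policy posts $p_k$ throughout. Otherwise, take $\delta_0$ valid in Theorem 1 for every $i$, for $h=\sigma_1,\dots,\sigma_k$, and for $\kappa'=\kappa\sqrt{2/\pi_{\min}}$. Put $\bar d=\max\{d,\sqrt n\}$ and $L=1+\lfloor\log_2(\delta_0/\rho)\rfloor$. For $\ell=1,\dots,L$, define

$$\delta_\ell=2^{L-\ell}\rho,\qquad u_\ell=2(L-\ell+1),\qquad m_\ell=\Big\lceil\frac{u_\ell}{\delta_\ell^2}+\frac{\sqrt{\bar du_\ell}}{\delta_\ell}\Big\rceil,\qquad t_\ell=\frac{8m_\ell}{\lambda\pi_{\min}n}.$$

**Algorithm 1.** Start with $i=1$ and $\ell=1$.

1. Run *round $(i,\ell)$*: post $p_i$ for time $t_\ell$. Let $S$ be the number of sales, and put $\hat a=\min\{1,\,S/(n(1-e^{-\lambda t_\ell}))\}$.
2. If $S\ge m_\ell$, multiply the features of the round's first $m_\ell$ buyers by $\hat a$. Apply Theorem 1 to these vectors, with $(\delta_\ell,u_\ell)$ and $h=\sigma_1,\dots,\sigma_k$. Let $\hat A$ be the projection of the result onto $\mathcal A$. If $S<m_\ell$, let $\hat A$ be a fixed point of $\mathcal A$.
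3. If $\gamma_i(\hat A)<-C_1\delta_\ell$, *skip* $p_i$: increase $i$ by one, reset $\ell=1$, and go to step 1.
4. Otherwise, if $\ell<L$, increase $\ell$ by one and go to step 1.
5. Otherwise, set $I=i$ and let $\tau_1,\dots,\tau_I$ be the times spent so far at each price. Complete the schedule that maximizes $r(\cdot,\hat A)$ over the set (4).

Since $\gamma_k=0$, the lowest price is never skipped. The constants $\rho_0$ and $C_1$ are fixed in Appendix D.

## 6 Regret Analysis

### 6.1 Upper bound

**Theorem 2 (Regret upper bound).** *Under Assumptions 1 and 2, the policy of Section 5.2 satisfies, for all $n$ and $d$,*

$$\sup_{\theta\in\Theta}\mathrm{Regret}_n(\Pi,\theta)\le C\,\mathcal R(n,d).$$

A price with a negative margin usually survives to round $\ell$ only if that margin is $O(\delta_\ell)$ in size. The round then costs about $\delta_\ell m_\ell$. The last rounds, which need the most accuracy, account for $n^{1/3}$. The first rounds, which need the most confidence, account for $\sqrt{d\Lambda}$. Appendix D gives the proof.

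### 6.2 A matching lower bound

Define

$$w_i=1+e^{\lambda T}\frac{p_i-p_k}{p_k},\qquad \psi(b)=\max_{i<k}\frac{w_i\sigma_i(b)}{\sigma_k(b)}.$$

When $V=b+\varepsilon$, posting $p_k$ throughout is optimal exactly when $\psi(b)\le1$.

**Assumption 3 (Nondegenerate market).** *(a) $X=(1,Z)$ with $\operatorname{Var}(|Z|^2)\le\kappa d$. (b) The hazard rate $g/(1-G)$ is strictly increasing, and $\psi(b)<1$ for some $b$.*

Part (a) holds, after enlarging $\kappa$, if $Z$ has independent coordinates. It also holds if $Z$ takes values in $\{\pm1\}^{d-1}$. Gaussian noise satisfies part (b) for every ladder and every $\lambda,T$, because then $\psi(b)\to0$ as $b\to-\infty$.

**Theorem 3 (Regret lower bound).** *Suppose Assumptions 1 to 3 hold and $B\ge B_0$, where $B_0$ depends only on $G,\lambda,T$ and the ladder. There are constants $c,n_0$ such that, for all $n\ge n_0$, all $d$ and every markdown policy $\Pi$,*

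$$\sup_{\theta\in\Theta}\mathrm{Regret}_n(\Pi,\theta)\ge c\,\mathcal R(n,d).$$

**Corollary 1.** *Under the conditions of Theorem 3, the minimax regret is of order $\mathcal R(n,d)$. It is $o(n)$ if and only if $d=o(n^2)$.*

By contrast, every estimator of $\theta$ has worst-case mean-square error at least $B^2(1-n/d)$, even if all features and valuations are revealed. To see this, draw $\theta$ uniformly from the sphere of radius $B$. The data carry no information on the sign of its component orthogonal to the $n$ feature vectors.

The dimension term in Theorem 3 compares two markets with the same demand at $p_1$. In one, features are irrelevant and immediate clearance is optimal. In the other, many small feature effects disperse valuations and make $p_1$ valuable. Appendix E bounds how quickly the two can be distinguished.

### 6.3 The role of feature tails

**Proposition 3 (Categorical features).** *Let $k=2$, let $G$ be Gaussian, and let $X$ be uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$, so that $\mathbb EXX^\top=I_d$. Fix a sufficiently large $B$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $n$ and all $d\ge n^{1+\epsilon}$, every markdown policy has worst-case regret at least $c_\epsilon n$.*

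Here the sub-Gaussian constant grows with $d$. Information about dispersion comes only from customers who share a category, and such coincidences are rare.

## 7 Conclusion

In the markets covered by Corollary 1, the cost of learning a markdown schedule has order $\min\{n,n^{1/3}+\sqrt{d\Lambda}\}$. Buyers' features remain useful far beyond the dimension at which the valuation parameter ceases to be estimable.

The analysis keeps the ladder fixed and uses exact knowledge of $F$, $G$ and $\lambda$. The estimator involves integrals against $F$ and polynomials of slowly growing degree. Two questions remain open: whether the same rate can be reached in polynomial time, and how accurately $F$ must be known.

## A Benchmark Details

*Proof of Lemma 1.* Every term of (2) is concave. The terms with $i=1$ have weight at least $\pi_{\min}$ and are strongly concave in the partial sums of $\Delta$. These sums are an invertible linear function of $\Delta$, which gives $\mu$.

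The losses $r(\Delta,A)-r(\Delta',A)$ and $r(\Delta',A')-r(\Delta,A')$ are nonnegative, and the first is at least $\mu|\Delta-\Delta'|^2/2$. Since $r$ is linear in $A$ and smooth in $\Delta$, their sum is at most $C|A-A'||\Delta-\Delta'|$. The remaining claims follow. ∎

*Proof of Proposition 1.* Fix a customer and run $\Pi$ with and without her, keeping all other randomness the same. The two price paths agree up to and including the time of her purchase, and agree throughout if she never buys. She therefore pays what she would pay against the path generated without her. That path is independent of her valuation and visits, so her expected payment is $\mathbb Er(\Delta,A)$. Summing over customers gives (3).

Let $A'$ be the realized demand vector of the $n$ customers. Then $\mathbb EA'=A$ and $\mathbb E|A'-A|^2\le k/n$. By Lemma 1,

$$0\le\max_{\mathcal D}r(\cdot,A')-r(\Delta^1(A),A')\le C|A'-A|^2.$$

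Take expectations and multiply by $n$. ∎

*Proof of Proposition 2.* (i) Write $\Delta=(\Delta_i/T)Te_i+(1-\Delta_i/T)\Delta'$ with $\Delta'\in\mathcal D_{i+1}$. Optimality gives $\langle\nabla r(\Delta^{i+1}),\Delta'-\Delta^{i+1}\rangle\le0$. Now apply strong concavity at $\Delta^{i+1}$, using $|\Delta-\Delta^{i+1}|\ge\Delta_i$.

(ii) By (i) and strong concavity,

$$\tfrac\mu2|\Delta^i-\Delta^{i+1}|^2\le v_i-v_{i+1}\le C(\gamma_i^+)^2.$$

Put $s=\sum_{i<I}\gamma_i^+$. Then $v_1-v_I\le Cs^2$, and $|\Delta^{i+1}-\Delta^I|\le Cs$ for $i<I$. Hence $\phi_i(\Delta^I)\ge-\gamma_i^--Cs$ for $i<I$.

We also have $\phi_I(\Delta^I)\ge-\gamma_I^-$. Indeed, if $\Delta^I$ assigns no time to $p_I$, then $\Delta^I=\Delta^{I+1}$ and $\phi_I(\Delta^I)=\gamma_I$. Otherwise both directions $\pm(Te_I-\Delta^I)$ are feasible, and $\phi_I(\Delta^I)=0$.

The schedule $\sum_{i\le I}\tau_ie_i+(1-\tau/T)\Delta^I$ belongs to $\mathcal C$. By Taylor's theorem, its revenue is at least

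$$v_I+\sum_{i\le I}(\tau_i/T)\phi_i(\Delta^I)-C\tau^2.$$

Combine these bounds with $2\tau s\le\tau^2+s^2$. ∎

## B Polynomial Approximation in High Dimension

### B.1 A tensor norm

For a tensor $U\in(\mathbb R^d)^{\otimes j}$, define

$$\|U\|_\star=\sup\big\{|(M_1\otimes\dots\otimes M_j)U|:\ M_a\in\mathbb R^{d\times d},\ |M_a^\top M_a|\le1\text{ for all }a\big\}.$$

For scalars, use the absolute value. This norm is invariant under permutations of the slots, so symmetrization does not increase it.

**Lemma 2.** *(i) $\|\cdot\|_\star$ is the Euclidean norm on vectors and the operator norm on matrices. In general it dominates the norm of $U$ as a multilinear form.*

*(ii) $|U|\le d^{j/4}\|U\|_\star$. Viewed as a matrix with rows indexed by any one slot, $U$ has operator norm at most $d^{(j-1)/4}\|U\|_\star$.*

*(iii) Contracting one slot of $U$ with one slot of $U'$ gives a tensor of $\star$-norm at most $\|U\|_\star\|U'\|_\star$.*

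*(iv) Under Assumption 1, $\|\mathbb E[f(X)X^{\otimes j}]\|_\star\le(2\kappa^2j)^{j/2}\|f(X)\|_2$ for $j\ge1$.*

*Proof.* Choosing $M_a=v_av_a^\top$ with unit vectors $v_a$ gives the lower bounds in (i). Put $W_a=M_a^\top M_a$. For a vector, $U^\top W_1U\le|U|^2$. For a matrix, $|M_1UM_2^\top|^2=\langle U^\top W_1U,W_2\rangle\le\|U\|_{\rm op}^2$. For (ii), take every $M_a=d^{-1/4}I$, and then replace one of them by $vv^\top$.

For (iii), apply admissible matrices to the uncontracted slots. Flatten the results to matrices $S,S'$ whose columns are indexed by the contracted slot. Then

$$|SS'^\top|^2=\langle S^\top S,S'^\top S'\rangle\le|S^\top S|\,|S'^\top S'|.$$

Moreover,

$$|S^\top S|=\sup_{W\succeq0,\,|W|\le1}|SW^{1/2}|^2\le\|U\|_\star^2,$$

and likewise for $S'$.

For (iv), let $X'$ be an independent copy of $X$. Conditioning on $X'$ and then using Minkowski's inequality in $L^{q/2}$ gives

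$$\|X^\top WX'\|_q\le\kappa\sqrt q\,\big\||WX'|\big\|_q\le\kappa^2q|W|.\tag{6}$$

By Hölder's inequality and (6) with $q=2j$,

$$\big|(M_1\otimes\dots\otimes M_j)\mathbb E[f(X)X^{\otimes j}]\big|^2=\mathbb E\Big[f(X)f(X')\prod_{a}X^\top W_aX'\Big]\le\|f(X)\|_2^2(2\kappa^2j)^j.\qquad∎$$

### B.2 Tame polynomials

Let $P$ be a polynomial on $\mathbb R^d$ with scalar, vector or matrix values. Put $P^{[j]}=\nabla^jP/j!$, counting the output indices among the slots of this tensor. At a point $y$, define

$$\mathcal M_{P,y}(z)=\sum_{j\ge1}\|P^{[j]}(y)\|_\star z^j.$$

For $K\ge1$, call $P$ *$K$-tame at $y$* if $\deg P\le K$ and $\mathcal M_{P,y}(1/K)\le1$. In that case $\|P^{[j]}(y)\|_\star\le K^j$ for $j\ge1$, and $\mathcal M_{P,y}(z)\le Kz$ for $0\le z\le1/K$. The identity map is $1$-tame.

**Lemma 3.** *(i) If $Q$ is $K_1$-tame at $y$ and $P$ is $K_2$-tame at $Q(y)$, then $P\circ Q$ is $K_1K_2$-tame at $y$.*

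*(ii) Tameness constants add under sums. Adding a constant leaves them unchanged, and scaling by $a$ multiplies them by at most $\max\{1,|a|\}$.*

*(iii) Suppose $N$ factors are $K$-tame at $y$ and have values of $\star$-norm at most one there. Then their matrix product, whose last factor may be a vector, is $2NK$-tame at $y$.*

*Proof.* Substitute or multiply the Taylor expansions. Each resulting coefficient is a sum of symmetrized tensors, obtained by successive one-slot contractions. Lemma 2(iii) gives

$$\mathcal M_{P\circ Q,y}\le\mathcal M_{P,Q(y)}\circ\mathcal M_{Q,y},\qquad \mathcal M_{P_1\cdots P_N,y}\le\prod_a(1+\mathcal M_{P_a,y})-1.$$

These imply (i) and (iii), since $(1+1/(2N))^N<2$. Part (ii) is the triangle inequality. The degree bounds are immediate. ∎

**Lemma 4 (Forward maps).** *Let $h$ be bounded with bounded derivatives of every order, let $l\in\{0,1,2\}$, and put $H(\theta)=\mathbb E[X^{\otimes l}h(X^\top\theta)]$. Fix $R\ge1$ and $\alpha>0$. For every $\epsilon\in(0,1)$ there is a polynomial $\tilde H$ that, at all $|\theta|\le R$, is $C_\alpha\epsilon^{-\alpha}$-tame and satisfies $\|\tilde H-H\|_\star\le\epsilon$. Here $C_\alpha$ depends only on $\alpha,h,R,\kappa$.*

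*Proof.* Let $\chi$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. For $N\ge1$, let $f$ be the convolution of $h$ with $N\chi(N\cdot)$. The moments of $\chi$ of positive order vanish, so Taylor's theorem gives $\|f-h\|_\infty\le C_sN^{-s}$ for every $s$. Bernstein's inequality for band-limited functions gives $\|f^{(j)}\|_\infty\le N^j\|f\|_\infty\le CN^j$.

Put $z=X^\top\theta$ and $c_1=\sqrt2e\kappa R$. Then $\|z^q\|_2/q!\le(c_1/\sqrt q)^q$ for all integers $q\ge1$. Let $D_0=\lceil8c_1^2N^2\rceil$, and let $\tilde f$ be the Taylor polynomial of $f$ at zero of degree $D_0-1$. For $j<D_0$ and $q=D_0-j$,

$$\|\tilde f^{(j)}(z)-f^{(j)}(z)\|_2\le CN^j(c_1N/\sqrt q)^q.$$

If $q\ge D_0/2$, the last factor is at most $2^{-q}$. Otherwise $q\le j$, and it is at most $(c_1N)^j$. Therefore

$$\|\tilde f(z)-h(z)\|_2\le C_sN^{-s},\qquad\|\tilde f^{(j)}(z)\|_2\le C(c_1N^2)^j.$$

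Set $\tilde H(\theta)=\mathbb E[X^{\otimes l}\tilde f(X^\top\theta)]$. Lemma 2(iv) gives $\|\tilde H-H\|_\star\le C_sN^{-s}$ and, for $j\ge1$,

$$\|\tilde H^{[j]}\|_\star\le C(c_1N^2)^j\,\frac{(2\kappa^2(j+2))^{(j+2)/2}}{j!}\le(CN^2)^j.$$

Thus $\tilde H$ is $CN^2$-tame. Take $s\ge2/\alpha$, and let $N$ be a sufficiently large multiple of $\epsilon^{-1/s}$. ∎

### B.3 Inverting the moment map

Fix $i$ and write $\Phi=\Phi_i$. Its Jacobian is $J(\theta)=\mathbb E[XX^\top\sigma_i'(X^\top\theta)]\succ0$. Thus $\Phi$ is the gradient of a strictly convex function $\Psi$, and is injective.

Let $R=2B+3$. For $|\theta|\le R$ and a unit vector $v$, the Cauchy–Schwarz and Chebyshev inequalities give

$$\mathbb E\big[(v^\top X)^2\mathbf 1\{|X^\top\theta|>8\kappa^2R\}\big]\le1/2.$$

Since $g$ is positive and continuous, there is a constant $c_0>0$ such that

$$c_0I\preceq J(\theta)\preceq\|g\|_\infty I\qquad(|\theta|\le R).\tag{7}$$

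Let $\Omega=\Phi(\{|\theta|\le B+1\})$. If $\theta\in\Theta$ and $|y-\Phi(\theta)|<c_0$, then $y\in\Omega$. Indeed, by (7), the function $\Psi(\vartheta)-y^\top\vartheta$ has positive outward derivative on the sphere $|\vartheta-\theta|=1$, so it has a critical point inside.

By Lemma 2, each fixed-order derivative of $\Phi$ is bounded by a constant as a multilinear map. By (7) and the chain rule, the same holds for the first three derivatives of $\Phi^{-1}$ on $\Omega$.

**Lemma 5 (Inverse map).** *For every $\alpha>0$ and $\epsilon\in(0,1)$, there is a polynomial $Q$ that, throughout $\Omega$, is $C_\alpha\epsilon^{-\alpha}$-tame and satisfies $|Q-\Phi^{-1}|\le\epsilon$.*

*Proof.* Put $\zeta=1/\|g\|_\infty$ and $\nu=\zeta c_0/2$, so that $\|I-\zeta J\|_{\rm op}\le1-2\nu$ on the ball of radius $R$. Write $\theta=\Phi^{-1}(y)$. Let $\epsilon_0>0$ be a small constant depending on $\alpha$, fixed in Step 2.

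*Step 1: Constant accuracy.* Take $\tilde\Phi$ from Lemma 4 with error $\nu\epsilon_0/\zeta$. Starting from $Q=0$, iterate $Q\mapsto Q+\zeta(y-\tilde\Phi(Q))$. While $|Q|\le R$, one step turns an error $x=|Q-\theta|$ into at most $(1-2\nu)x+\nu\epsilon_0$. The error after $t$ steps is therefore at most $(1-2\nu)^t(B+1)+\epsilon_0/2$, and all iterates satisfy $|Q|\le R$. A constant number of steps gives error at most $\epsilon_0$. By Lemma 3, the result is $C_\alpha$-tame on $\Omega$.

*Step 2: A Newton step.* Suppose that $Q$ is $K$-tame and has error at most $\epsilon\le\epsilon_0$ on $\Omega$. By Lemma 4, choose $\tilde\Phi$ and $\tilde J$ with error $\epsilon^2$ and tameness $K'=C_\alpha\epsilon^{-\alpha/4}$. With $N=\lceil\nu^{-1}\log(1/\epsilon)\rceil$, set

$$E=I-\zeta\tilde J(Q),\qquad w=y-\tilde\Phi(Q),\qquad Q^+=Q+\zeta\sum_{a=0}^{N-1}E^aw.$$

For small $\epsilon_0$ we have $\|E\|_{\rm op}\le1-\nu$ and $|w|\le1$. Taylor's theorem for $\Phi$ gives $w=\tilde J(Q)(\theta-Q)+O(\epsilon^2)$. Since $\zeta\sum_{a<N}E^a\tilde J(Q)=I-E^N$,

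$$|Q^+-\theta|\le\|E\|_{\rm op}^N\,\epsilon+C\epsilon^2\le C\epsilon^2.$$

By Lemma 3, $E$ and $w$ are $CK'K$-tame, and $Q^+$ is $CN^2K'K$-tame. Choose $\epsilon_0$ so small that $C\epsilon^2\le\epsilon^{3/2}$ and $CN^2K'\le\epsilon^{-\alpha/2}$ for all $\epsilon\le\epsilon_0$.

*Step 3: Iteration.* Repeating Step 2 gives errors $\epsilon_{t+1}=\epsilon_t^{3/2}$ and tameness constants $K_{t+1}=K_t\epsilon_t^{-\alpha/2}$. The product $K_t\epsilon_t^\alpha$ is constant in $t$. For a target $\epsilon<\epsilon_0$, the first $t$ with $\epsilon_t\le\epsilon$ has $\epsilon_t\ge\epsilon^{3/2}$, so $K_t\le C_\alpha\epsilon^{-3\alpha/2}$. Step 1 covers larger targets. Since $\alpha$ was arbitrary, the lemma follows. ∎

## C Statistical Guarantees

### C.1 Moments of multilinear forms

We use the tail form of Talagrand's comparison inequality [17, Section 8.6]. Let $\xi$ be a centered $1$-sub-Gaussian vector, $\mathsf g$ a standard Gaussian vector, and $\mathcal S$ a bounded symmetric set. For every $t\ge0$, with probability at least $1-2e^{-t^2}$,

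$$\sup_{v\in\mathcal S}v^\top\xi\le C\Big(\mathbb E\sup_{v\in\mathcal S}v^\top\mathsf g+t\sup_{v\in\mathcal S}|v|\Big),$$

where $C$ is absolute. Integrate this bound and use $\|v^\top\mathsf g\|_u\ge c\sqrt u|v|$. For every seminorm $\mathcal N$ on $\mathbb R^d$ and every $u\ge2$, we obtain

$$\|\mathcal N(\xi)\|_u\le C\|\mathcal N(\mathsf g)\|_u.\tag{8}$$

**Lemma 6.** *Let $\xi_1,\dots,\xi_j$ be independent, centered and $1$-sub-Gaussian. Let $\|U\|_\star\le1$ and $\bar d\ge d$, and let $u\ge2$ be even. Then*

*(i) $\|U[\xi_1,\dots,\xi_j]\|_u\le C^j\bar d^{\,j/4}u^{j/2}$;*

*(ii) if $u^{2j}\le\bar d$, then $\|U[\xi_1,\dots,\xi_j]\|_u\le(Cj)^j(\bar du)^{j/4}$.*

*Proof.* Apply (8) in each slot in turn, with $\mathcal N$ the $L^u$ norm over the other slots. At the cost of a factor $C^j$, we may assume that the vectors are standard Gaussian.

By Wick's formula, $\mathbb EU[\xi_1,\dots,\xi_j]^u$ is a sum over $j$-tuples of perfect matchings of $u$ vertices. View a tuple as a loopless multigraph with $j$ edge colors. Its value is obtained by placing a copy of $U$ at each vertex and contracting slot $a$ along the edges of color $a$.

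Contracting two tensors along all their shared indices is submultiplicative for $|\cdot|$. The absolute value of a loopless network is therefore at most the product of the Euclidean norms of its tensors. By Lemma 2(ii), this is at most $\bar d^{\,uj/4}$. There are at most $u^{uj/2}$ tuples, which proves (i).

For (ii), group parallel edges into *bundles*. Suppose there are $b$ bundles, of which $s$ consist of a single edge. Counting edges gives $s\ge2b-uj/2$. Some color contains at least $s/j$ of the single edges, and these are vertex-disjoint. Contract them first, which creates no loops. By Lemma 2(ii), each merged pair has Euclidean norm at most $\bar d^{\,(j-1)/4}\bar d^{\,j/4}$. Thus the value of the multigraph is at most

$$\bar d^{\,uj/4}\,\bar d^{-s/(4j)}\le\bar d^{\,uj/4}u^{-s/2}\le(\bar du)^{uj/4}u^{-b}$$

in absolute value.

At each vertex, the bundles partition the $j$ colors. There are at most $j^{ju}$ choices of these partitions, and they determine $b$. Given the partitions, there are at most $u^b$ multigraphs: repeatedly take the first unpaired part and choose the vertex at its other end. The Wick sum is therefore at most $j^{ju}(\bar du)^{uj/4}$. ∎

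### C.2 Proof of Theorem 1

We will clip the estimator to $[-\|h\|_\infty,\|h\|_\infty]$. The claim is then immediate if $|y-\Phi(\theta)|>c_0/2$, so assume the contrary.

*Step 1: The polynomial.* Let $f=H\circ\Phi^{-1}$. Its first three derivatives on $\Omega$ are bounded as multilinear forms. By Lemmas 3 to 5, there is a polynomial $P$ with $|P-f|\le\delta$ on $\Omega$ that is $K$-tame there, where $K=C\delta^{-1/100}$. In particular,

$$|P(y)-H(\theta)|\le\delta+C|y-\Phi(\theta)|.\tag{9}$$

We need sharper bounds on the first two derivatives. For a unit vector $v$, put $\eta(t)=(P-f)(y+tv)$. For $|t|<c_0/2$ we have $|\eta|\le\delta$ and $|\eta'''|\le CK^3$. Central differences with step $s=\min\{c_0/4,K^{-3}\}$ give

$$|\eta'(0)|\le\delta/s+CK^3s^2\le C,\qquad|\eta''(0)|\le4\delta/s^2+CK^3s\le C.$$

By Lemma 2(i) and the symmetry of the Hessian,

$$\|P^{[1]}(y)\|_\star+\|P^{[2]}(y)\|_\star\le C.\tag{10}$$

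*Step 2: The estimator.* Let $D$ be the least even integer with $D\ge K$. For small $\delta_0$, (5) gives $D\le m$. Form $D$ disjoint blocks of $\lfloor m/D\rfloor$ observations, with means $\bar Y_1,\dots,\bar Y_D$. Define

$$\hat P=\sum_{j=0}^D\binom Dj^{-1}\sum_{a_1<\dots<a_j}P^{[j]}(0)[\bar Y_{a_1},\dots,\bar Y_{a_j}],$$

and let $\hat H$ be its clipped value. With $\xi_a=\bar Y_a-y$, we have

$$\hat P=P(y)+\sum_{j=1}^D\Xi_j,\qquad\Xi_j=\binom Dj^{-1}\sum_{a_1<\dots<a_j}P^{[j]}(y)[\xi_{a_1},\dots,\xi_{a_j}].\tag{11}$$

Indeed, both expressions are symmetric in the block means, are affine in each of them, and reduce to $P$ when the means coincide. By polarization, these properties determine the function.

*Step 3: Linear and quadratic terms.* The average of $N$ centered observations is $C/\sqrt N$-sub-Gaussian. Hence (10) and (5) give $\|\Xi_1\|_u\le C\sqrt{u/m}\le C\delta$.

The term $\Xi_2$ is the average, over all divisions of the blocks into two equal halves, of $P^{[2]}(y)$ applied to the two centered half-sample means. These two means are independent and $C/\sqrt m$-sub-Gaussian. If $u^4\le\bar d$, Lemma 6(ii) gives

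$$\|\Xi_2\|_u\le C\sqrt{\bar du}/m\le C\delta.$$

Otherwise $e^{u/2}\le\bar d<u^4$. Then $u$ is bounded by an absolute constant, and Lemma 6(i) gives the same conclusion.

*Step 4: Higher terms.* Each $\xi_a$ is $C\sqrt{K/m}$-sub-Gaussian. Also $\|P^{[j]}(y)\|_\star\le K^j$ and $(\bar du)^{1/4}m^{-1/2}\le\delta^{1/2}$. We claim that

$$\|\Xi_j\|_u\le(CK^{5/2}\delta^{1/2})^j\qquad(3\le j\le D).$$

If $u\le K^4$, this follows from Lemma 6(i). If $u>K^4$, then $D\le u^{1/4}+2$, and $u$ is large when $\delta_0$ is small. Hence $2D\log u\le u/2\le\log\bar d$, so Lemma 6(ii) applies for every $j\le D$ and gives the claim.

Since $K^{5/2}\delta^{1/2}=C\delta^{0.475}$, these terms sum to at most $C\delta$ for small $\delta_0$. Together with (9) and (11), this proves the theorem. ∎

## D Full Regret Proof

If $\rho>\rho_0$, regret is at most $np_1\le C\mathcal R$. Suppose that $\rho\le\rho_0$, where $\rho_0\le\delta_0$. Then $n\rho^2=\mathcal R=n^{1/3}+\sqrt{d\Lambda}$, so $\rho\ge n^{-1/3}$ and $\rho^4\ge d/n^2$. Since $L\le\log_2(1/\rho)$, we get $L\le\Lambda$ and $u_\ell\le2L\le\log n\le2\log\bar d$. Theorem 1 therefore applies in every round. Moreover,

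$$\max_\ell\delta_\ell m_\ell\le C\big(\rho^{-1}+\sqrt{\bar dL}\big)\le C\mathcal R,\qquad\sum_\ell m_\ell\le C\big(\rho^{-2}+\sqrt{\bar d}/\rho\big)\le Cn\rho.\tag{12}$$

All rounds thus finish by a deterministic time $\bar t=C\rho$. Choose $\rho_0$ so small that $\bar t\le T$, $e^{\lambda\bar t}\le4/3$ and $2\lambda\bar t+1/n\le1/4$.

Let $\mathrm{err}_{i\ell}=|\hat A-A(\theta)|$ if round $(i,\ell)$ is run, and let it be zero otherwise.

**Lemma 7 (Accuracy of a round).** *There is a constant $C_0$ such that $\|\mathrm{err}_{i\ell}\|_{u_\ell}\le C_0\delta_\ell$.*

*Proof.* Drop the index $\ell$ and condition on the history at the start of the round. The past price path is then fixed, and the likelihood factors over customers. The $N$ remaining customers are therefore i.i.d., with the law of $(X,V)$ reweighted by

$$\omega(V)=\frac{e^{-\lambda\eta(V)}}{\mathbb Ee^{-\lambda\eta(V)}}\in[e^{-\lambda\bar t},e^{\lambda\bar t}].$$

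Here $\eta(v)$ is the past time spent at prices at most $v$. Their future visits are fresh Poisson processes.

Put $\tilde a=\mathbb E[\omega\mathbf 1\{V\ge p_i\}]$ and $\tilde y=\mathbb E[X\omega\mathbf 1\{V\ge p_i\}]$. Since $|\omega-1|\le C\rho$ and $X$ is isotropic,

$$|\tilde a-A_i|+|\tilde y-\Phi_i(\theta)|\le C\rho,\qquad\tilde a\ge3\pi_{\min}/4.$$

By Chernoff's bound, at most $2\lambda\bar tn$ customers visit by time $\bar t$, except with probability $e^{-cn\rho}$. Histories with $N<n-1-2\lambda\bar tn$ therefore contribute at most $Ce^{-cn\rho/u}\le Cu/(n\rho)\le C\rho$ to the $L^u$ norm. Consider any other history. Then $N\ge3n/4$ and $1-N/n\le C\rho$.

The count $S$ is binomial with parameters $N$ and $(1-e^{-\lambda t})\tilde a$, and its mean lies in $[2m,Cm]$. The event $S<m$ thus contributes at most $Ce^{-cm/u}\le C\delta$. Bernstein's inequality gives

$$\|\hat a-A_i\|_u\le C\big(\sqrt{u/m}+\rho\big)\le C\delta.$$

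Now condition also on $S\ge m$. The features of the first $m$ buyers are i.i.d. They have mean $\tilde y/\tilde a$ and density at most $2/\pi_{\min}$ with respect to $F$. After multiplication by $\hat a\le1$, they are $\kappa'$-sub-Gaussian, and their mean is within $C(|\hat a-A_i|+\rho)$ of $\Phi_i(\theta)$. Apply Theorem 1 and integrate over $S$ and the history. Projection onto $\mathcal A$ does not increase the error. ∎

*Proof of Theorem 2.* Set $C_1=eC_0C_\gamma$, and evaluate all margins at $A(\theta)$. Lemma 1 and Propositions 1 and 2 give

$$\mathrm{Regret}_n\le Cn\Big(\bar t^2+\sum_i\mathbb E\,\mathrm{err}_{iL}^2+\sum_i(\gamma_i^+)^2\,\mathbb P(p_i\text{ is skipped})+\sum_i\gamma_i^-\,\mathbb E\tau_i\Big),\tag{13}$$

where $\tau_i$ is the total length of the rounds at $p_i$. By Lemma 7, the first two terms contribute $O(n\rho^2)=O(\mathcal R)$.

*Mistaken skips.* Suppose $\gamma_i>0$. A skip in round $\ell$ requires $C_\gamma\,\mathrm{err}_{i\ell}\ge\gamma_i+C_1\delta_\ell$. By Markov's inequality,

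$$\gamma_i^2\,\mathbb P(p_i\text{ is skipped in round }\ell)\le\gamma_i^2\Big(\frac{C_1\delta_\ell/e}{\gamma_i+C_1\delta_\ell}\Big)^{u_\ell}\le C_1^2\delta_\ell^2e^{-u_\ell}.$$

Since $4<e^2$, the sum over $\ell$ is $O(\rho^2)$.

*Delayed skips.* Suppose $\gamma_i<0$. We claim that

$$\mathbb P(\text{round }(i,\ell)\text{ is run})\le C\min\{1,\delta_\ell^2/\gamma_i^2\}.$$

For $\ell=1$, this holds because $\delta_1>\delta_0/2$ and margins are bounded. For $\ell\ge2$, it is trivial if $|\gamma_i|\le2C_1\delta_{\ell-1}$. Otherwise, reaching round $\ell$ requires $C_\gamma\,\mathrm{err}_{i,\ell-1}\ge|\gamma_i|/2$, and Chebyshev's inequality proves the claim. It follows that

$$n|\gamma_i|\,\mathbb E\tau_i\le C\sum_\ell\delta_\ell m_\ell\min\Big\{\frac{|\gamma_i|}{\delta_\ell},\frac{\delta_\ell}{|\gamma_i|}\Big\}\le C\max_\ell\delta_\ell m_\ell\le C\mathcal R,$$

by (12) and the geometric spacing of the $\delta_\ell$. Every term of (13) is therefore $O(\mathcal R)$. ∎

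## E Lower Bounds

Differentiating (2) gives

$$\phi_i(Te_k,A)=\lambda Tp_ke^{-\lambda T}(w_iA_i-A_k)\qquad(i<k).\tag{14}$$

By concavity, $Te_k$ is optimal if and only if all these quantities are nonpositive. For $\theta=(b,0)$, this is the condition $\psi(b)\le1$.

Fix $b_-$ with $\psi(b_-)<1$. Since $\psi(b)\to w_1>1$ as $b\to\infty$, we can also fix $b_0$ with $\psi(b_0)=1$.

Let $W\sim N(0,1)$. For $s>0$, choose $b_s$ with $\mathbb E\sigma_1(b_s+sW)=\sigma_1(b_-)$, and put $\bar A_j=\mathbb E\sigma_j(b_s+sW)$. Then $\bar A_k-\bar A_1\le(p_1-p_k)/(s\sqrt{2\pi})$. Fix $s$ so large that $p_1\bar A_1>p_2\bar A_k$, and set

$$B_0=1+|b_0|+|b_-|+|b_s|+2s.$$

### E.1 The term $n^{1/3}$

Let $\delta=n^{-1/3}$. Let $\mathbb P_0$ and $\mathbb P_1$ correspond to $\theta=(b_0,0)$ and $\theta=(b_0+\delta,0)$. Under $\mathbb P_0$, the optimal schedule is $Te_k$.

Let $i$ attain the maximum in $\psi(b_0)$. The hazard rate is strictly increasing, so $\sigma_i/\sigma_k$ has a positive continuous derivative. Under $\mathbb P_1$, (14) therefore gives $\phi_i(Te_k)\ge c\delta$. The function $\phi_i$ is Lipschitz and is nonpositive at the optimal schedule. That schedule must therefore spend time at least $2t$ above $p_k$, where $t=c'\delta$ for a constant $c'>0$.

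Let $\mathcal E$ be the event that the price at time $t$ is $p_k$. By strong concavity, the loss in (3) is at least $\mu t^2/2$ on $\mathcal E^c$ under $\mathbb P_0$, and on $\mathcal E$ under $\mathbb P_1$.

The event $\mathcal E$ is determined by the seed and by the visits, features and segments of the customers who visit before $t$. Here we count valuations below $p_k$ as one more segment. Only the segment probabilities differ between the two markets. They are bounded below and differ by $O(\delta)$, so the relative entropy of these data is at most $Cnt\delta^2\le C$. The Bretagnolle–Huber inequality gives

$$\mathbb P_0(\mathcal E^c)+\mathbb P_1(\mathcal E)\ge e^{-C}/2.$$

One of the two regrets is therefore at least $cn\delta^2=cn^{1/3}$.

### E.2 The dimension term

If $d<\sqrt n$, then $\mathcal R\le Cn^{1/3}$, and Theorem 3 follows from Section E.1. Assume that $d\ge\sqrt n$. Suppose that a policy has regret at most

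$$R_*=\epsilon\min\{n,\sqrt{d\Lambda}\}$$

throughout $\Theta$. We derive a contradiction for a small constant $\epsilon$ and all large $n$. The constants $c,C$ below do not depend on $\epsilon$.

*Step 1: A market that calls for clearance.* Now let $\mathbb P_0$ correspond to $\theta=(b_-,0)$. Here $\Delta^1=\Delta^2=Te_k$, and $\gamma_1$ is a negative constant by (14). Proposition 2(i) and (3) give $\mathbb E_0\Delta_1\le CR_*/n$. Put $t=4CR_*/n$ and $\mathcal E=\{\Delta_1<t\}$. Then $\mathbb P_0(\mathcal E)\ge3/4$ and $t\le4C\epsilon$.

*Step 2: A market that calls for the high price.* Put $d'=d-1$. Let $\mathbb P_1$ be the mixture over $\theta=(b_s,\beta)$ with $\beta\sim N(0,s^2I/d')$. By Assumption 3(a),

$$\mathbb E_\beta A_j(\theta)=\mathbb E\sigma_j\big(b_s+sW|Z|/\sqrt{d'}\big)=\bar A_j+O(d^{-1/2}).$$

Each $A_j$ is $\|g\|_\infty$-Lipschitz in $\beta$. By Gaussian concentration, except with probability $Ce^{-cd}$, we have $\theta\in\Theta$ and $p_1A_1-p_2A_k\ge c$.

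For such $\theta$, we have $v_1\ge p_1A_1(1-e^{-\lambda T})$. A schedule with $\Delta_1<t$ earns at most $p_2A_k(1-e^{-\lambda T})+p_1\lambda t$. For small $\epsilon$, the loss on $\mathcal E$ is thus at least a positive constant. Hence, for large $n$,

$$\mathbb P_1(\mathcal E)\le CR_*/n+Ce^{-cd}\le CR_*/n.\tag{15}$$

*Step 3: Early visitors are nearly orthogonal.* Let $\mathcal Z$ consist of the seed, the visits before $t$, and the features of the $m$ customers who make those visits. Its law is the same under $\mathbb P_0$ and $\mathbb P_1$. With probability at least $7/8$,

$$m\le8\lambda nt\le CR_*\le C\sqrt{d\log d}.$$

Condition on such an $m$, and let $\Gamma=(Z_a^\top Z_b/d')_{a,b\le m}$. The diagonal part of $\Gamma-I$ has expected squared norm at most $Cm/d=o(1)$. Its off-diagonal part $O$ satisfies

$$\mathbb E|O|^2\le m^2/d',\qquad\mathbb E\operatorname{tr}O^4\le m^4/d'^3+Cm^3/d^2=o(1).$$

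To see the second bound, expand the trace over closed walks of length four. By isotropy, a walk on four distinct indices contributes $d'^{-3}$. There are at most $2m^3$ other nonzero walks, and each contributes at most $C/d^2$ by (6).

By Markov's inequality, for large $n$, with probability at least $3/4$,

$$\Gamma\succeq I/2\qquad\text{and}\qquad|\Gamma-I|^2\le CR_*^2/d.\tag{16}$$

*Step 4: The information bound.* The event $\mathcal E$ is determined by $\mathcal Z$ and the visitors' labels $\mathbf 1\{V\ge p_1\}$. Given $\mathcal Z$, their valuations under $\mathbb P_1$ equal $b_s+s\,N(0,\Gamma)$ plus independent noise. By the choice of $b_s$, replacing $\Gamma$ by $I$ produces exactly the law of the labels under $\mathbb P_0$. On (16), data processing bounds the conditional relative entropy by

$$\mathrm{KL}\big(N(0,I)\,\|\,N(0,\Gamma)\big)=\tfrac12\sum_a\big(x_a^{-1}-1+\log x_a\big)\le|\Gamma-I|^2\le CR_*^2/d,$$

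where the $x_a\ge1/2$ are the eigenvalues of $\Gamma$.

By Step 1, $\mathbb P_0(\mathcal E\mid\mathcal Z)\ge1/2$ with probability at least $1/2$. This event and (16) occur together with probability at least $1/4$. On their intersection, apply the inequality $\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log(1/Q(\mathcal E))-\log2$ to the conditional laws. We obtain

$$\mathbb P_1(\mathcal E)\ge\tfrac1{16}\exp(-CR_*^2/d).$$

Put $x=n^2/d$. Since $R_*^2/d\le\epsilon^2\log(e+x)$, comparison with (15) gives

$$\tfrac1{16}(e+x)^{-C\epsilon^2}\le C\epsilon\min\Big\{1,\sqrt{\log(e+x)/x}\Big\}\le C'\epsilon\,(e+x)^{-1/4}.$$

For a sufficiently small constant $\epsilon$, this fails for every $x>0$. Together with Section E.1, the contradiction proves Theorem 3. ∎

Corollary 1 follows from Theorems 2 and 3, since $\mathcal R/n\to0$ exactly when $n^2/d\to\infty$.

### E.3 Proof of Proposition 3

The bound $\pi_{\min}$, Lemma 1 and Proposition 1 use only the isotropy of $X$, so they remain valid here. For $k=2$, an interior optimum satisfies

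$$e^{\lambda(2\Delta_1-T)}=\frac{p_1-p_2}{p_2(A_2/A_1-1)}.$$

There is thus an open interval $\mathcal I\subset(1,\infty)$ of ratios $A_2/A_1$ on which the optimal $\Delta_1$ is continuous and strictly monotone. For Gaussian noise, $\sigma_2/\sigma_1$ takes every value in $(1,\infty)$. Choose a nondegenerate compact interval $\mathcal B$ on which this ratio lies in $\mathcal I$, and let $B\ge\max_{b\in\mathcal B}|b|$.

The function $\sigma_2$ is not a polynomial in $\sigma_1$ on $\mathcal B$. Such an identity would extend to $\mathbb R$ by analyticity. This is impossible, because $\sigma_2\to0$ and $\sigma_2/\sigma_1\to\infty$ at $-\infty$.

Fix an integer $q>1/\epsilon$. By linear algebra, some finitely supported signed measure on $\mathcal B$ annihilates $1,\sigma_1,\dots,\sigma_1^q$ but not $\sigma_2$. Normalize its positive and negative parts to probability measures $\nu_0$ and $\nu_1$. Under prior $a\in\{0,1\}$, draw $b_1,\dots,b_d$ independently from $\nu_a$, and set $\theta_j=b_j/\sqrt d$. Then $\theta\in\Theta$. By the law of large numbers, the optimal $\Delta_1$ converges in probability to different constants under the two priors.

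The probability that some category contains more than $q$ customers is at most $n^{q+1}/d^q\to0$. Given any other assignment of categories, the labels $\mathbf 1\{V\ge p_1\}$ have the same joint law under both priors. This is because the label probabilities within a category are polynomials in $\sigma_1(b_j)$ of degree at most $q$.

The policy's duration $\Delta_1$ is determined by the seed, the visits, the features and these labels. Its laws under the two priors therefore have total variation distance $o(1)$. Under at least one prior, it differs from the optimal duration by a positive constant with probability at least $1/2-o(1)$. Strong concavity and (3) give regret at least $c_\epsilon n$. ∎
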